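# Global Triality Theory for Sums of Exponentials and Quartic Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triality theorem of Morales-Silva and Gao pairs nondegenerate local extrema of a nonconvex function with those of its canonical dual. We remove the nondegeneracy assumption and make the conclusions global. The local maximizer is unique, has the largest stationary value, and solves an explicit convex program. When there are as many quadratic forms as variables and all have rank one, the double-min solution is unique, is the largest local minimum, and is also obtained by convex programming. Rank one is sharp: with forms of rank two there can be exponentially many double-min solutions, and deciding whether one exists is NP-hard.

## 1. Introduction and Motivation

We study the extremum problem

$$(\mathcal P):\qquad \operatorname{ext}\Big\{\Pi(x)=W(x)+\tfrac12x^TAx-f^Tx \;\Big|\; x\in\mathbb R^n\Big\},$$

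where

$$W(x)=\sum_{i=1}^m\exp\Big(\tfrac12x^TB_ix-\alpha_i\Big)+\sum_{j=1}^p\frac{b_j}{2}\Big(\tfrac12x^TC_jx-\theta_j\Big)^2 .$$

The assumptions are those of Morales-Silva and Gao [11]. The matrix $A$ is symmetric, $b_j>0$, and the $B_i,C_j$ are symmetric positive semidefinite with a positive definite sum.

Such energies arise in discretized models of buckling and phase transitions. Their local minimizers describe metastable states, so it matters how the extrema are ordered and which can be computed. A basic example is the Landau–Ginzburg lattice, with one double well at each site and an arbitrary quadratic coupling. We say that $(\mathcal P)$ is *of rank-one type* if, as in this example, $n=m+p$ and every $B_i$ and $C_j$ has rank one.

Canonical duality attaches to $\Pi$ a dual function $\Pi^d$ of $m+p$ variables and a symmetric matrix $G$. Gao and Strang [4] showed that positivity of $G$ certifies a global minimum. Gao's triality theory [3] adds that, where $G\prec0$, local maximizers of $\Pi$ and $\Pi^d$ should correspond (*double-max duality*), and so should local minimizers (*double-min duality*). The second correspondence requires equal dimensions; otherwise it holds only on subspaces. Assuming a nonsingular Hessian, this was proved for quartics in [5], for $(\mathcal P)$ in [11, Theorem 2], and for more general convex functions of quadratics in [6]. Zălinescu [14] gives a rigorous general treatment and a critical review of this literature.

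The theory has also been said to identify the *largest* local maximum and the *largest* local minimum; see the introduction of [11], Remark 1 of [6], and the abstract of [2]. For $G\prec0$, however, the theorems in those papers compare a stationary point only with nearby points. Global information is known for a single double well, that is, for $m=0$ and $p=1$ [10, 13]. In particular, Xia, Sheu, Fang and Xing [13] prove in that case that there is at most one local maximizer, and they characterize it by a secular equation.

We settle both assertions for $(\mathcal P)$.

- **The largest local maximum.** For all $n,m,p$, double-max duality holds globally. The local maximizer is automatically nondegenerate, is unique, lies above every other stationary point, and solves a convex program (Theorem 2(ii)).
- **The largest local minimum.** For rank-one type, with arbitrary $A$, the double-min solution is automatically nondegenerate, is unique, lies above every other local minimizer, and is recovered from a convex program (Theorem 2(iv)).
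- **Sharpness.** The assertion about the largest local minimum is false once rank two is allowed, even when $n=m+p$. For quartics, passing from rank one to rank two turns a polynomial-time problem into an NP-hard one (Theorem 3).

Three ideas are borrowed. The inequalities (3) below are the usual mechanism of duality for differences of convex functions [12]. Ahmadi and Zhang [1] find local minimizers of a cubic polynomial through its convexity region. When $m=0$, the function $\Xi$ below is cubic, so their work is the closest precedent for our double-max program. Finally, the set $\mathcal E$ in Section 3 is the standard semidefinite relaxation of sign vectors [7].

## 2. Canonical Dual Problem and Stationary Points

Put $\kappa=m+p$. List the matrices $B_i,C_j$ as $M_1,\dots,M_\kappa$, and the corresponding quadratics inside $W$ as $q_1,\dots,q_\kappa$. Then $W=\sum_kV_k(q_k)$, where $V_k(\xi)$ is $e^\xi$ or $b_j\xi^2/2$. The conjugate $V_k^*$ is $\tau\ln\tau-\tau$ or $\sigma^2/(2b_j)$, respectively.

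Dual vectors $\varsigma=(\tau,\sigma)$ always range over $(0,\infty)^m\times\mathbb R^p$. Define

$$G(\varsigma)=A+\sum_k\varsigma_kM_k,\qquad \Xi(x,\varsigma)=\tfrac12x^TAx-f^Tx+\sum_k\big(\varsigma_kq_k(x)-V_k^*(\varsigma_k)\big).$$

The function $\Xi(x,\cdot)$ has the unique maximizer $\varsigma(x)=(V_k'(q_k(x)))_k$, and its maximum is $\Pi(x)$. Where $G(\varsigma)$ is invertible, put

$$x(\varsigma)=G(\varsigma)^{-1}f,\qquad \Pi^d(\varsigma)=\Xi(x(\varsigma),\varsigma).$$

We also write

$$F(x)=[M_1x,\dots,M_\kappa x],\qquad D(\varsigma)=\operatorname{Diag}(\tau,b),\qquad H(x,\varsigma)=G(\varsigma)+F(x)D(\varsigma)F(x)^T.$$

Differentiation gives

$$\nabla^2\Pi(x)=H(x,\varsigma(x)),\qquad \nabla^2\Pi^d(\varsigma)=-F^TG^{-1}F-D^{-1}\quad\text{with }F=F(x(\varsigma)).\tag{1}$$

The following correspondence is known [11, 14].

**Theorem 1 (Stationary Points).** *The maps $x(\cdot)$ and $\varsigma(\cdot)$ are mutually inverse bijections between the stationary points of $\Pi^d$ and the stationary points $x$ of $\Pi$ with $\det G(\varsigma(x))\ne0$. Corresponding points have equal values.*

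**Proof.** We have $\nabla\Pi(x)=G(\varsigma(x))x-f$ and $\partial_k\Pi^d(\varsigma)=q_k(x(\varsigma))-(V_k^*)'(\varsigma_k)$. Each stationarity condition therefore amounts to the system $x=x(\varsigma)$, $\varsigma=\varsigma(x)$. At a solution both values equal $\Xi(x,\varsigma)$. ∎

## 3. Global Triality Theory

We use the sets

$$\mathcal S^+=\{\varsigma:G(\varsigma)\succ0\},\qquad \mathcal S^-=\{\varsigma:G(\varsigma)\prec0\},$$

$$\mathcal X_c=\{x:\nabla^2\Pi(x)\preceq0\},\qquad \mathcal S_c=\{\varsigma\in\mathcal S^-:\nabla^2\Pi^d(\varsigma)\preceq0\}.$$

A *double-min point* is a local minimizer $\bar x$ of $\Pi$ with $\varsigma(\bar x)\in\mathcal S^-$. A *saddle point* is a stationary point that is not a local extremum.

**Lemma 1.** *Along every line, $W$ and $\Pi$ have a strictly positive fourth derivative. The set $\mathcal X_c$ is compact and convex, and $\Pi$ is strictly concave on it.*

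**Proof.** If $g$ is a centered Gaussian vector with covariance $B$, then $e^{x^TBx/2}=\mathbb E\,e^{g^Tx}$. Hence, for any directions $d$ and $v$,

$$\partial_d^2\partial_v^2\,e^{x^TBx/2}=\mathbb E\big[(g^Td)^2(g^Tv)^2e^{g^Tx}\big]\ge0 .$$

For a quartic term, the same derivative equals $b[(d^TCd)(v^TCv)+2(d^TCv)^2]\ge0$. If $v=d\ne0$, then $d^TM_kd>0$ for some $k$, and the corresponding term is positive. This proves the first assertion.

The same formulas show that $x\mapsto v^T\nabla^2\Pi(x)v$ is convex for every $v$. Thus $\mathcal X_c$ is closed and convex. It is bounded because

$$\operatorname{tr}\nabla^2\Pi(x)\ge\operatorname{tr}A+\sum_k\varsigma_k(x)\operatorname{tr}M_k\longrightarrow\infty\qquad(\|x\|\to\infty).\tag{2}$$

Finally, $\Pi$ is concave on $\mathcal X_c$ and is not affine on any segment, so it is strictly concave there. ∎

If $\varsigma\in\mathcal S^-$, then $x(\varsigma)$ is the unique maximizer of $\Xi(\cdot,\varsigma)$. Together with $\Xi\le\Pi$, this gives

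$$\Pi^d(\varsigma)\le\Pi(x(\varsigma))\ \ \text{if }\varsigma\in\mathcal S^-,\qquad \Pi(x)\le\Pi^d(\varsigma(x))\ \ \text{if }\varsigma(x)\in\mathcal S^-.\tag{3}$$

The next inequality controls the primal and dual functions together, at any distance from a stationary point.

**Lemma 2.** *Let $\nabla\Pi(\bar x)=0$ and $d=x-\bar x\ne0$. For every dual vector $\varsigma$,*

$$\Xi(x,\varsigma)<\Pi(\bar x)+\tfrac13d^T\nabla^2\Pi(\bar x)d+\tfrac16d^TH(x,\varsigma)d.\tag{4}$$

**Proof.** Add $\nabla\Pi(\bar x)^Td=0$ to the right side and compare term by term. The terms containing $A$ and $f$ agree.

Fix $k$, drop the index, and put $q=q_k(\bar x)$, $\beta=d^TM_k\bar x$ and $\gamma=d^TM_kd\ge0$. Then $q_k(x)=q+\beta+\gamma/2$ and $d^TM_kx=\beta+\gamma$. Since $\gamma>0$ for some $k$, it suffices to prove

$$\varsigma\big(q+\beta+\tfrac\gamma3\big)-V^*(\varsigma)-\tfrac16D(\beta+\gamma)^2\le V(q)+V'(q)\big(\beta+\tfrac\gamma3\big)+\tfrac13V''(q)\beta^2,\tag{5}$$

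with strict inequality when $\gamma>0$.

For a quartic term, $D=b$. The maximum of the left side over $\varsigma$ is $\frac b2(q+\beta+\gamma/3)^2-\frac b6(\beta+\gamma)^2$. The right side exceeds this by exactly $b\gamma^2/9$.

For an exponential term, $D=\varsigma$. The maximum of the left side is $\exp(q+\beta+\gamma/3-(\beta+\gamma)^2/6)$. The right side is $e^q\nu$, where $\nu=1+\beta+(\beta^2+\gamma)/3>0$. So we must bound

$$h(\beta,\gamma)=\ln\nu-\beta-\frac\gamma3+\frac{(\beta+\gamma)^2}{6}$$

from below by zero. Direct calculation gives

$$h_\gamma-h_\beta=\frac{2(\beta^2+\gamma)}{9\nu},\qquad h_\beta(\beta,0)=\frac{\beta^3}{9\nu}.$$

Hence $h(\beta,\gamma)\ge h(\beta+\gamma,0)\ge h(0,0)=0$, and the first inequality is strict if $\gamma>0$. ∎

Suppose now that $(\mathcal P)$ is of rank-one type. Then $M_k=a_ka_k^T$ for a basis $a_1,\dots,a_n$, and we take the $a_k^Tx$ as coordinates. This leaves $\Pi^d$ unchanged and transforms $G$ and $\nabla^2\Pi$ by congruence. In these coordinates $W(x)=\sum_kw_k(x_k)$ with each $w_k$ even, and

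$$\nabla^2\Pi(x)=\operatorname{Diag}(\omega_k(x_k))-P,\qquad \omega_k=w_k''-w_k''(0),\qquad P=-\nabla^2\Pi(0).\tag{6}$$

Write $\circ$ for the entrywise product and $|x|$ for the entrywise absolute value. Both $\nabla^2\Pi(x)$ and $\varsigma(x)$ depend only on $|x|$. Define

$$\mathcal R=\{r\ge0:\nabla^2\Pi(r)\succeq0\},\qquad \mathcal E=\{(y,Y):Y\succeq yy^T,\ Y_{kk}=1\text{ for all }k\},$$

$$\Phi_{y,Y}(r)=W(r)+\tfrac12r^T(A\circ Y)r-f^T(y\circ r),\qquad \Phi(r)=\max_{(y,Y)\in\mathcal E}\Phi_{y,Y}(r).$$

For a sign vector $s\in\{\pm1\}^n$ we have $\Phi_{s,ss^T}(r)=\Pi(s\circ r)$.

**Lemma 3.** *Let $(\mathcal P)$ be of rank-one type, with $P\succ0$.*

a) *$\mathcal R$ is a nonempty closed convex set contained in the open positive orthant.*

b) *$\Phi$ and all the $\Phi_{y,Y}$ are strictly convex on $\mathcal R$, and each attains its minimum there.*

c) *Every local minimizer of $\Pi$ has a positive definite Hessian.*

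**Proof.** We first check that

$$\omega_k>0\quad\text{and}\quad \omega_k\omega_k''<2(\omega_k')^2\qquad\text{at every }t\ne0.\tag{7}$$

For a quartic term, $\omega_k=\frac32bt^2$, and (7) is immediate. For an exponential term, omit the factor $e^{-\alpha}$ and put $E=e^{t^2/2}$. Then

$$0<\omega_k=(1+t^2)E-1\le\tfrac32t^2E,\qquad \omega_k'=t(t^2+3)E,\qquad \omega_k''=(t^4+6t^2+3)E,$$

which gives (7).

a) By (6), points of $\mathcal R$ have no zero coordinate, and $\mathcal R$ contains every $r$ whose coordinates are all sufficiently large. Inversion reverses the order of positive definite matrices, so

$$\mathcal R=\{r>0:\operatorname{Diag}(1/\omega_k(r_k))\preceq P^{-1}\}.$$

By (7), each $1/\omega_k$ is convex on $(0,\infty)$. Hence $\mathcal R$ is convex. It is closed by definition.

b) Since $Y$ has unit diagonal, $\nabla^2\Phi_{y,Y}(r)=\nabla^2\Pi(r)\circ Y$. The entrywise product of positive semidefinite matrices is positive semidefinite [9], so $\Phi_{y,Y}$ is convex on $\mathcal R$. It differs from $W$ by a quadratic, so Lemma 1 makes the convexity strict. The maximum defining $\Phi$ is attained because $\mathcal E$ is compact, and therefore $\Phi$ is strictly convex too. All these functions are coercive.

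c) Let $x$ be a local minimizer, so that $|x|\in\mathcal R$. Suppose that $\nabla^2\Pi(x)v=0$ with $v\ne0$. Evaluate $\omega_k$ and its derivatives at $x_k\ne0$, and set $u_k=-\omega_k'v_k^2/(2\omega_k)$. Taylor expansion gives

$$\Pi(x+tv+t^2u)-\Pi(x)=c_3t^3+c_4t^4+O(t^5).$$

By (6) and (7),

$$c_4=\tfrac12u^T\nabla^2\Pi(x)u+\sum_k\Big(\tfrac12\omega_k'v_k^2u_k+\tfrac1{24}\omega_k''v_k^4\Big)\le\sum_k\frac{\omega_k\omega_k''-3(\omega_k')^2}{24\,\omega_k}\,v_k^4<0 .$$

Taking $t\ne0$ small with $c_3t^3\le0$ contradicts local minimality. ∎

We can now state the main result. It makes no assumption on $\det\nabla^2\Pi(\bar x)$. Part (i) is classical and is included for completeness.

**Theorem 2 (Global Triality).** *Let $\bar\varsigma$ be a stationary point of $\Pi^d$, and let $\bar x=G(\bar\varsigma)^{-1}f$.*

**(i)** *If $\bar\varsigma\in\mathcal S^+$, then $\bar x$ is the unique global minimizer of $\Pi$, and $\bar\varsigma$ is the unique maximizer of $\Pi^d$ on $\mathcal S^+$.*

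**(ii)** *If $\bar\varsigma\in\mathcal S^-$, the following are equivalent: $\bar x$ is a local maximizer of $\Pi$; $\bar\varsigma$ is a local maximizer of $\Pi^d$; $\nabla^2\Pi(\bar x)\prec0$; $\nabla^2\Pi^d(\bar\varsigma)\prec0$. When they hold,*

$$\Pi(\bar x)=\max_{x\in\mathcal X_c}\Pi(x)=\max_{\varsigma\in\mathcal S_c}\Pi^d(\varsigma)=\Pi^d(\bar\varsigma),\tag{8}$$

*and both maximizers are unique. There is no other local maximizer of $\Pi$ in $\mathbb R^n$, or of $\Pi^d$ in $\mathcal S^-$. Every stationary point $x\ne\bar x$ of $\Pi$ satisfies*

$$\Pi(\bar x)-\Pi(x)>-\tfrac16(x-\bar x)^T\nabla^2\Pi(\bar x)(x-\bar x)>0.\tag{9}$$

**(iii)** *Let $\bar\varsigma\in\mathcal S^-$.*

- a) *If $n=m+p$, then $\bar x$ is a local minimizer of $\Pi$ exactly when $\bar\varsigma$ is a local minimizer of $\Pi^d$.*
- b) *If $m+p<n$ and $\bar\varsigma$ is a local minimizer, then $\bar x$ is a saddle point. It minimizes $\Pi$ on the $(m+p)$-dimensional manifold $x(\mathcal U)$, for some neighborhood $\mathcal U$ of $\bar\varsigma$.*
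- c) *If $n<m+p$ and $\bar x$ is a local minimizer, then $\bar\varsigma$ is a saddle point. It minimizes $\Pi^d$ on the $n$-dimensional manifold $\varsigma(\mathcal U)$, for some neighborhood $\mathcal U$ of $\bar x$.*

**(iv)** *Let $(\mathcal P)$ be of rank-one type and $\bar\varsigma\in\mathcal S^-$. The conditions in* (iii a) *are equivalent to $\nabla^2\Pi(\bar x)\succ0$, and also to $\nabla^2\Pi^d(\bar\varsigma)\succ0$. When they hold,*

$$\Pi(\bar x)=\max_{s\in\{\pm1\}^n}\min_{r\in\mathcal R}\Pi(s\circ r)=\min_{r\in\mathcal R}\Phi(r)=\min_{\varsigma\in\varsigma(\mathcal R)\cap\mathcal S^-}\Pi^d(\varsigma)=\Pi^d(\bar\varsigma),\tag{10}$$

*and $|\bar x|$ is the unique minimizer of $\Phi$ on $\mathcal R$. Every other local minimizer $x$ of $\Pi$ satisfies $\Pi(x)<\Pi(\bar x)$. In particular, $\bar x$ is the only double-min point, and $\bar\varsigma$ is the only local minimizer of $\Pi^d$ in $\mathcal S^-$.*

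**Proof.**

(i) For $x\ne\bar x$ and $\varsigma\in\mathcal S^+\setminus\{\bar\varsigma\}$,

$$\Pi^d(\varsigma)\le\Xi(\bar x,\varsigma)<\Xi(\bar x,\bar\varsigma)<\Xi(x,\bar\varsigma)\le\Pi(x).$$

(ii) Let $\bar x$ be a local maximizer, so that $\nabla^2\Pi(\bar x)\preceq0$. Suppose that $d\ne0$ lies in the kernel, and put $\varphi(t)=\Pi(\bar x+td)$. By Lemma 1,

$$\varphi(t)+\varphi(-t)-2\varphi(0)=\tfrac1{12}\varphi^{(4)}(0)t^4+o(t^4)>0$$

for small $t\ne0$, a contradiction. Thus $\nabla^2\Pi(\bar x)\prec0$. By Lemma 4 in the Appendix, this implies $\nabla^2\Pi^d(\bar\varsigma)\prec0$, which makes $\bar\varsigma$ a local maximizer. That in turn makes $\bar x$ a local maximizer, by the second inequality in (3). So the four conditions are equivalent.

Assume that they hold. For $x\in\mathcal X_c\setminus\{\bar x\}$, inequality (4) with $\varsigma=\varsigma(x)$ gives $\Pi(x)<\Pi(\bar x)$.

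Next let $\varsigma\in\mathcal S_c\setminus\{\bar\varsigma\}$. Lemma 4 gives $H(x(\varsigma),\varsigma)\preceq0$. If $x(\varsigma)\ne\bar x$, then (4) yields $\Pi^d(\varsigma)<\Pi(\bar x)$. If $x(\varsigma)=\bar x$, the same holds because $\bar\varsigma$ is the unique maximizer of $\Xi(\bar x,\cdot)$. This proves (8), with uniqueness.

Every local maximizer $x$ of $\Pi$ satisfies $G(\varsigma(x))\preceq\nabla^2\Pi(x)\prec0$, by the kernel argument above. By Theorem 1, it is therefore also the unique maximizer on $\mathcal X_c$, so $x=\bar x$. Likewise, every local maximizer of $\Pi^d$ in $\mathcal S^-$ equals $\bar\varsigma$.

For (9), take $d=x-\bar x$, so that $\varphi'(0)=\varphi'(1)=0$. Integration by parts gives

$$0<\int_0^1t(1-t)^2\varphi^{(4)}(t)\,dt=\varphi''(0)+6\big(\varphi(0)-\varphi(1)\big).$$

(iii) Suppose that $\bar\varsigma$ is a local minimizer. By (1), $-F^TG^{-1}F\succeq D^{-1}\succ0$, so $F$ has rank $\kappa\le n$. The derivative $-G^{-1}F$ of $x(\cdot)$ is then injective, and $x(\cdot)$ embeds a small neighborhood $\mathcal U$ of $\bar\varsigma$. On this neighborhood, (3) gives

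$$\Pi(x(\varsigma))\ge\Pi^d(\varsigma)\ge\Pi(\bar x).$$

Suppose instead that $\bar x$ is a local minimizer. Then $FDF^T\succeq-G\succ0$, so $F$ has rank $n\le\kappa$. The derivative $DF^T$ of $\varsigma(\cdot)$ is injective, and near $\bar x$ we have

$$\Pi^d(\varsigma(x))\ge\Pi(x)\ge\Pi^d(\bar\varsigma).$$

If $n=\kappa$, both embeddings have open image, which proves a). In b) and c), the rank inequalities prevent the corresponding point from being a local minimizer. Part (ii) prevents it from being a local maximizer.

(iv) Since $\varsigma(0)\le\varsigma(\bar x)$ componentwise and $F(0)=0$, we have $-P=G(\varsigma(0))\preceq G(\bar\varsigma)\prec0$. So Lemma 3 applies, and the equivalences follow from Lemmas 3(c) and 4.

For $r\in\mathcal R$ and $(y,Y)\in\mathcal E$, put $z=y\circ r$ and $Z=Y\circ rr^T$. Then $Z\succeq zz^T$ and $Z_{kk}=r_k^2$. Consequently,

$$\Phi_{y,Y}(r)=\Xi(z,\varsigma(r))+\tfrac12\operatorname{tr}\big[G(\varsigma(r))(Z-zz^T)\big].$$

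If $\varsigma(r)\in\mathcal S^-$, the trace is nonpositive and the first term is at most $\Pi^d(\varsigma(r))$. Hence, for every sign vector $s$,

$$\Pi(s\circ r)\le\Phi(r),\qquad\text{and}\qquad \Phi(r)\le\Pi^d(\varsigma(r))\ \text{ if }\varsigma(r)\in\mathcal S^-.\tag{11}$$

Now let $\bar x$ be a local minimizer, and write $\bar x=\bar s\circ\bar r$ with $\bar r\in\mathcal R$. By Lemma 3, the stationary point $\bar r$ is the unique minimizer of $r\mapsto\Pi(\bar s\circ r)$ on $\mathcal R$. Since $\varsigma(\bar r)=\bar\varsigma$, we obtain, for all $s$ and all $r\in\mathcal R\setminus\{\bar r\}$,

$$\Pi(s\circ\bar r)\le\Phi(\bar r)\le\Pi^d(\bar\varsigma)=\Pi(\bar x)<\Pi(\bar s\circ r)\le\Phi(r).$$

Together with (11), this proves (10) and the uniqueness of the minimizer of $\Phi$.

Finally, let $x=s\circ|x|$ be any local minimizer of $\Pi$. Then $|x|\in\mathcal R$, and it is the unique minimizer of $r\mapsto\Pi(s\circ r)$ there. Thus

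$$\Pi(x)\le\Pi(s\circ\bar r)=\Xi(s\circ\bar r,\bar\varsigma)\le\Xi(\bar x,\bar\varsigma)=\Pi(\bar x).$$

Equality forces $x=s\circ\bar r=\bar x$. If there were two double-min points, each would have a larger value than the other. Dual uniqueness follows from (iii a) and Theorem 1. ∎

**Remark 1.** Parts (ii) and (iii) contain the corresponding parts of [11, Theorem 2]. Indeed, suppose that $\nabla^2\Pi(\bar x)$ is nonsingular, and let $T$ be as in Lemma 4. On the tangent spaces of the manifolds in b) and c), the Hessians are congruent to $(T^TT)^2-T^TT\succ0$ and $(TT^T)^2-TT^T\succ0$, respectively. This gives the statements on affine subspaces.

The dual domain in [11] carries the additional bound $\varsigma\ge\varsigma(0)$. This does not affect the type of a stationary point in $\mathcal S^-$. For maxima, all vectors $\varsigma(x)$ used in (3) satisfy the bound. For minima, an active bound would give $M_k\bar x=0$ and hence $\partial_k^2\Pi^d<0$, which is impossible. For singular $G\succeq0$, see [14, Proposition 2].

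**Remark 2.** The convex programs $\max_{\mathcal X_c}\Pi$ and $\min_{\mathcal R}\Phi$ are written in terms of the data alone, so they also decide existence. A local maximizer exists exactly when $\mathcal X_c\ne\emptyset$ and the solution of the first program has a negative definite Hessian. For rank-one type, a double-min point exists exactly when $P\succ0$ and the solution $r^*$ of the second program satisfies

$$\nabla^2\Pi(r^*)\succ0,\qquad \varsigma(r^*)\in\mathcal S^-,\qquad |x(\varsigma(r^*))|=r^*.$$

## 4. Complexity and Sharpness

In this section $m=0$ and all data are rational.

**Theorem 3 (Rank Threshold).**

**(i)** *Given rational $\mu,\varepsilon\in(0,1)$, one can compute a point within distance $\varepsilon$ of $\bar x$, in time polynomial in the bit length of the data, $\mu$ and $\varepsilon$, in each of these cases:*

- a) *$\Pi$ has a local maximizer $\bar x$ with $\nabla^2\Pi(\bar x)\preceq-\mu I$.*
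- b) *$(\mathcal P)$ is of rank-one type and has a double-min point $\bar x$ with*

$$\nabla^2\Pi(\bar x)\succeq\mu I,\qquad G(\varsigma(\bar x))\preceq-\mu I.\tag{12}$$

**(ii)** *For every $k\ge1$ there is an instance with $n=p=2k+1$ and $\operatorname{rank}C_j\le2$ that has at least $2^k$ nondegenerate double-min points with pairwise different values.*

**(iii)** *For $n=p$ and $\operatorname{rank}C_j\le2$, deciding whether a double-min point exists is strongly NP-hard. This remains true if all stationary points of $\Pi$ are nondegenerate and every double-min point satisfies (12) with $\mu=c/n^2$, for an absolute constant $c>0$.*

**Proof.**

(i) Call a positive number *moderate* if the absolute value of its logarithm is bounded by a fixed polynomial in the input length. The least eigenvalue of the rational matrix $\sum_jC_j\succ0$ is moderate. By (2) and the quartic growth of $x^T\nabla\Pi(x)$, the set $\mathcal X_c$ and all stationary points lie in a ball of moderate radius $R$. On balls of moderate radius, $\Pi$ and its derivatives have moderate bounds.

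In case a), $\nabla^2\Pi(0)\preceq\nabla^2\Pi(\bar x)\preceq-\mu I$. So $K=\mathcal X_c$ contains a ball of moderate radius about $0$. Put $\psi=-\Pi$.

In case b), a rational change of variables and a rescaling of $b_j,\theta_j$ give $C_j=e_je_j^T$. This changes $\mu$ and $\varepsilon$ by moderate factors. Enlarge $R$ so that $[R,\infty)^n\subset\mathcal R$. Put $K=\mathcal R\cap[0,2R]^n$ and $\psi=\Phi$. Evaluating $\Phi$ is a linear optimization over the correlation matrices of order $n+1$, so Lemma 5 does it to any accuracy in polynomial time.

In both cases, membership in $K$ is a rational semidefiniteness test, and $\psi$ has a moderate Lipschitz constant. Apply Lemma 5 to the epigraph of $\psi$ over $K$, truncated at a moderate height above $\max_K\psi+1$. This minimizes $\psi$ to any moderate accuracy in polynomial time.

The Hessian bound at $\bar x$ persists, with $\mu/2$, on a ball of moderate radius $\rho$. By convexity, a feasible point at distance $t$ from the optimizer has objective error at least $\frac\mu4\min(t,\rho)^2$. In b) we use here that $\Phi(r)\ge\Pi(\bar s\circ r)$, with equality at $\bar r$. We therefore obtain $\bar x$ in a), and $\bar r$ in b), to any moderate accuracy. By (12), the map $r\mapsto x(\varsigma(r))$ has a moderate Lipschitz constant on a ball of moderate radius about $\bar r$. It recovers $\bar x$ in b).

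(ii) Consider

$$\Pi_0(t,u,v)=\tfrac18\sum_{\pm}\big[(t\pm u)^2+(4v-t)^2-11\big]^2+50(v^2-1)^2-\tfrac32t^2-u^2-\tfrac12v^2+t+v .$$

This is an instance with $n=p=3$, ranks $2,2,1$, and $b=(1,1,400)$. At $(1,1,1)$ the gradient vanishes, $\varsigma=(1,-1,0)$, and

$$G=\begin{bmatrix}-3&2&0\\2&-2&0\\0&0&-1\end{bmatrix}\prec0,\qquad \nabla^2\Pi_0=\begin{bmatrix}7&0&-48\\0&2&24\\-48&24&687\end{bmatrix}\succ0 .$$

The leading principal minors of the Hessian are $7$, $14$ and $978$. Since $\Pi_0$ is even in $u$, both points $(1,\pm1,1)$ are nondegenerate double-min points.

Now take $\sum_{i=1}^k\Pi_0(t_i,u_i,v)$, merging the $k$ copies of $(v^2-1)^2$ into one term. Then $n=p=2k+1$. At each of the $2^k$ points with $t_i=v=1$ and $u_i=\pm1$, the gradient vanishes. The quadratic forms of $G$ and of the Hessian are sums of those of the summands, so they are negative and positive definite, respectively.

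Add $\eta\sum_i2^iu_i$ for a small rational $\eta>0$. By the implicit function theorem, the $2^k$ double-min points persist. Their common value changes by $\eta\sum_i(\pm2^i)+O(\eta^2)$, so the new values are distinct.

(iii) We reduce from 3-SAT. All constants below, including those in $O(\cdot)$, are independent of the formula.

*Variable blocks.* Let $\mathcal Z\subset\mathbb R^3$ be the set where $\nabla^2\Pi_0(x)$ or $G(\varsigma(x))$ is singular. It is a proper algebraic set, and $\nabla\Pi_0$ is a proper smooth map. So $\nabla\Pi_0(\mathcal Z)$ is closed and has measure zero. Subtract from $\Pi_0$ a small rational linear form whose gradient lies outside this set, and keep the name $\Pi_0$.

Now $\Pi_0$ has finitely many stationary points, both matrices are nonsingular at each, and the set $\mathcal M$ of double-min points has at least two elements. Choose a rational affine function $\lambda$ and points $a^\pm\in\mathcal M$ such that

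$$2<\pm\lambda(a^\pm)<2.1,\qquad 0<|\lambda(a)|<2\quad\text{for }a\in\mathcal M\setminus\{a^+,a^-\}.$$

To obtain $\lambda$, take a linear form that is injective on $\mathcal M$, move its two extreme values just outside $[-2,2]$ by an affine rescaling, and perturb slightly.

*The instance.* Introduce a block $x^i\in\mathbb R^3$ for each Boolean variable. Introduce a *gate* $g$ for each variable and each clause, and let $L$ be the number of gates. For the gate of variable $i$, put $\ell_g=\lambda(x^i)$. For a clause gate, put $\ell_g=7+\sum\pm\lambda(x^i)$, summing over its three literals with a minus sign for each negated one. Each gate has its own block $z^g\in\mathbb R^2$. Define

$$\Pi=\sum_i\Pi_0(x^i)+\sum_g\Gamma(z^g)+\delta\sum_g\big[\ell_g\,(z_1^g+z_2^g)-z_1^gz_2^g\big],$$

where $\Gamma(z)=\frac14(z_1^2-1)^2+\frac14(z_2^2-1)^2$, $\delta=(\eta/L)^2$, and $\eta>0$ is a sufficiently small rational constant. The last sum is quadratic. So this is an instance with $n=p$ and ranks at most two, whose data have polynomially bounded numerators and denominators.

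*Stationary points.* Write $X$ for the vector of all variables. The Hessian of the coupling term has absolute row sums $O(\delta L)=O(\eta)$. Its gradient has entries $O(\eta(1+\|X\|_\infty))$. The gradients of $\Pi_0$ and $\Gamma$ grow cubically. By looking at the largest block, we see that every stationary point has $\|X\|_\infty=O(1)$.

At a stationary point, the gradient of each block function is therefore $O(\eta)$. By compactness and nondegeneracy, each block lies within $O(\eta)$ of a stationary point of $\Pi_0$ or $\Gamma$. We call that point the *label* of the block.

Conversely, fix labels, and let $H_0$ be the block diagonal Hessian of the uncoupled sum at these labels. For small $\eta$, the map $X\mapsto X-H_0^{-1}\nabla\Pi(X)$ is a contraction of a sup-norm ball of fixed small radius about the labels. So exactly one stationary point has these labels. Its Hessian is $H_0+O(\eta)$ in spectral norm. Hence it is nondegenerate, and it is a local minimizer exactly when all its labels are local minimizers. In that case every gate label lies in $\{\pm1\}^2$.

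*The sign of $G$.* Consider a local minimizer. The dual variables of a gate are $z_1^2-1$ and $z_2^2-1$. Stationarity gives $z_1^2-1=\delta(z_2-\ell_g)/z_1$, and symmetrically for $z_2$. So the diagonal block of $G$ belonging to this gate is $\delta N(z,\ell_g)$, where

$$N(z,\ell)=\begin{bmatrix}(z_2-\ell)/z_1&-1\\-1&(z_1-\ell)/z_2\end{bmatrix}.$$

Multiply the gate rows and columns of $G$ by $\delta^{-1/2}$. The off-diagonal blocks then have total norm $O(\sqrt\delta L)=O(\eta)$. Up to an error $O(\eta)$, the scaled matrix is thus block diagonal. Its blocks are the matrices $G$ of $\Pi_0$ and the matrices $N$, all evaluated at the labels.

Let $s=\pm1$. At $z=(s,s)$ the eigenvalues of $N$ are $-s\ell$ and $2-s\ell$. At $z=(s,-s)$ its determinant is $-\ell^2$. Thus, for $\ell\notin\{0,\pm2\}$, the matrix $N$ is negative definite if $|\ell|>2$ and $z_1=z_2=\operatorname{sign}\ell$. In all other cases it has a positive eigenvalue. Only finitely many blocks can occur, so one choice of $\eta$ preserves all these strict signs.

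It follows that $G\prec0$ requires every variable label to lie in $\mathcal M$. The variable gates then force each such label to be $a^+$ or $a^-$, which we read as true or false. At these labels, a violated clause has $0.7<\ell_g<1$ and a satisfied clause has $\ell_g>4.8$. So the assignment must satisfy the formula, and the gate labels are determined. Conversely, every satisfying assignment with these gate labels gives $G\prec0$.

Double-min points are therefore in bijection with satisfying assignments. At each of them the estimates above give $\nabla^2\Pi\succeq c'I$ and $G\preceq-c'\delta I$ for a constant $c'>0$. Since $L\le n$, this proves (12) with $\mu=c/n^2$. ∎

## 5. Examples

### 5.1. A lattice with arbitrary couplings

Let $e=(1,\dots,1)^T$, let $J$ be any symmetric matrix with $0\prec J\prec2I$, and take

$$\Pi(x)=\tfrac14\sum_k(x_k^2-1)^2-\tfrac12x^TJx+e^TJx .$$

This problem is of rank-one type. The point $e$ is stationary, with $G=-J$ and $\nabla^2\Pi(e)=2I-J$. By Theorem 2(iv), every other local minimizer has a strictly smaller value, whatever the signs of the entries of $J$. For small $J$ there are $2^n-1$ such minimizers.

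### 5.2. Rank one with unequal dimensions

Take $n=2$, $p=3$ and

$$\Pi(t,u)=\tfrac18\sum_\pm\big[(t\pm u)^2-5\big]^2+\tfrac{17}8(t^2-4)^2-\tfrac32t^2-4u^2+2t .$$

All three forms have rank one. The points $(2,\pm1)$ are stationary, with

$$G=\begin{bmatrix}-3&\pm4\\ \pm4&-8\end{bmatrix}\prec0,\qquad \nabla^2\Pi=\begin{bmatrix}75&\pm12\\ \pm12&2\end{bmatrix}\succ0 .$$

Both are double-min points, and adding a small multiple of $u$ separates their values. Together with Theorem 3(ii), this shows that neither condition in the definition of rank-one type can be dropped from Theorem 2(iv).

## 6. Future Research

- Theorem 3(ii) begins in dimension three. When $n=m+p=2$ and the ranks are unrestricted, must a double-min point be the largest local minimum?
- Theorem 3(i) uses a margin $\mu$. What is the exact bit complexity of the existence tests in Remark 2 when no margin is given?

## 7. Appendix: Two Standard Lemmas

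**Lemma 4** (compare [14, Proposition 8]). *Let $\varsigma\in\mathcal S^-$. Then $H(x(\varsigma),\varsigma)$ is negative semidefinite, or negative definite, exactly when $\nabla^2\Pi^d(\varsigma)$ is. If $n=m+p$, the two matrices have the same inertia.*

**Proof.** Put $T=(-G)^{-1/2}FD^{1/2}$. The two matrices are congruent to $TT^T-I$ and $T^TT-I$. The matrices $TT^T$ and $T^TT$ have the same nonzero eigenvalues, with multiplicities. ∎

**Lemma 5** ([8, Section 4.3]). *Let a compact convex set $K$ be given together with a rational ball inside it and a rational ball containing it. Suppose that, for rational $x$ and $\varepsilon>0$, one can assert in polynomial time either that $x$ is within $\varepsilon$ of $K$ or that the $\varepsilon$-ball about $x$ is not contained in $K$. Then, for a rational linear objective, one can find a point within $\varepsilon$ of an $\varepsilon$-optimal point of $K$, in time polynomial in the input length and $\log(1/\varepsilon)$.*
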